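\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\def\bb{\bm b}\def\bbeta{\bm\beta}\def\bdelta{\bm\delta}\def\bw{\bm w}
\def\bx{\bm x}\def\bX{\bm X}\def\bu{\bm u}\def\bv{\bm v}\def\bz{\bm z}
\def\bZ{\bm Z}\def\bY{\bm Y}\def\bxi{\bm\xi}\def\bsig{\bm\sigma}\def\bSig{\bm\Sigma}
\def\P{\mathbb P}\def\E{\mathbb E}\def\R{\mathbb R}
\def\mR{\mathcal R}\def\mQ{\mathcal Q}\def\mF{\mathcal F}
\def\trans{^{\intercal}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]

\title{Transfer Learning from Many Source Populations:\\
A Plateau and a $K^{-1/(h+2)}$ Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
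A risk model for an underrepresented population can be improved with data from
other populations. Suppose that the target coefficient vector has $s$ nonzero
entries and that each of $K$ sources differs from it in at most $h$ entries. For
fixed $K$, Li, Cai and Duan obtained the squared error $s/N+h/n_0$, up to
logarithms, where $N$ is the total sample size and $n_0$ is that of the target.
We determine the minimax rate, up to logarithms, for any number of sources with
arbitrarily unbalanced sample sizes above $s\log(pN)$ in dimension $p$. When
every source has $n$ subjects, the rate contains the additional term
\[
\min\Big\{\frac{s}{n_0},\ \frac{h}{\sqrt{nn_0}},\
\frac hn\Big(\frac sK\Big)^{\frac1{h+1}},\ \frac hnK^{-\frac1{h+2}}\Big\}.
\]
The fixed-$K$ rate can therefore fail by a polynomial factor. As sources are
added, the error can fall, stall on a plateau, and then fall again with an
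exponent determined by $h$. The lower bound holds for linear and logistic
regression. The matching upper bound holds for linear regression when the design
covariances are known or the samples exceed $p\log(pN)$. It is attained by a new
estimator that uses products of $h+1$ residuals to reduce the source data to a
short list of candidates, among which the target data choose.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Networks of biobanks and health systems make it possible to fit a risk model for
one population with the help of many others. As a network grows, so does the
number of ancestry groups and cohorts in it, and each may have a few effects of
its own. The target population can then be larger than any single source and
still make up a very small share of the data.

\citet{LCD} studied this problem for $p$-dimensional generalized linear models
with an $s$-sparse target and $h$-sparse contrasts between the sources and the
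target. Their pooled estimator, and their federated estimators after enough
rounds, have squared error of order
\begin{equation}\label{old}
\frac{s\log p}{N}+\frac{h\log p}{n_0}.
\end{equation}
They keep the number $K$ of source populations fixed, and (\ref{old}) is then
minimax optimal under mild conditions. Since $K$ does not appear in (\ref{old}),
it is tempting to use the formula to plan a growing network. It would say that
each new source subject reduces the first term, whichever population the subject
comes from.

However, each new population brings $h$ new nuisance parameters, as in the
problem of \citet{NS}. Contrasts that are too small to be detected in any one
source can add up to a bias in many more than $h$ coordinates. We ask how far
(\ref{old}) extends beyond fixed $K$, and what replaces it where it fails.

\subsection{Related Work}
\citet{Bastani} considered one source with a sparse contrast. For several
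sources, \citet{LCL}, \citet{TF} and \citet{He} mainly assume that the contrasts
have $\ell_1$-norm at most some $H$, at a cost of order $H\sqrt{\log p/n_0}$.
Our plateau has this form with $H=h/\sqrt n$, although we put no bound on the size
of the contrasts. \citet{CM} study the cost of adapting to unknown distances
between the sources and the target.

The closest results with many sources concern multitask regression under sparse
heterogeneity \citep{XB,Huang,LL}. For a dense shared vector, \citet{Huang} prove
the analogue of (\ref{old}), up to logarithms, using a weighted median of least
squares estimates. They assume that the sample sizes satisfy
$n_k\gtrsim p\log p$ and $\max_k\sqrt{n_k}\sum_k\sqrt{n_k}\lesssim N$. For sources
of a common size, the second condition excludes every case in which our additional
term dominates. They also bound the bias of the median, and our bound for the
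average in Step 3(b) below is of the same kind. To our knowledge, earlier work
shows neither when this bias is unavoidable nor that it can eventually be removed.

Several of our tools have precedents. Hiding a location shift behind rare larger
shifts is the basis of lower bounds for estimating an empirical null
\citep{CJ,KG}, and comparing Gaussian mixtures through their moments is standard
\citep{CL}. Products of linear forms that vanish on a union of subspaces are used
by \citet{Vidal}. The idea of computing a list from untrusted data and choosing
from it with trusted data is due to \citet{CSV}.

\subsection{Contributions and main results}
We find the minimax rate, up to logarithms, over the parameter space of
\citet{LCD} for every $K$. Of their sample size conditions we keep only that each
population has more than about $s\log p$ subjects.

Theorem \ref{thm-lower} is a lower bound for all estimators, including those that
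see all individual-level data. It shows that (\ref{old}) can fail by a polynomial
factor when $K$ grows, even if all the other assumptions of \citet{LCD} hold. The
proof constructs contrasts that have at most $h$ nonzero entries and conceal the
target coefficients, up to a negligible error, from every statistic that involves
at most $h$ coordinates of a source.

Theorem \ref{thm-upper} shows that this is the only obstruction in the linear
model. Statistics that involve $h+1$ coordinates determine the target up to a short
list. The two bounds match for all $h$ and all configurations of the sample sizes.
Finally, Theorem \ref{thm-avg} shows that the decrease after the plateau depends on
every contrast being $h$-sparse. If they are $h$-sparse only on average, the
plateau persists.

\section{Method}
\subsection{Problem set-up and notation}
Population $k=0$ is the target, and populations $k=1,\dots,K$ are the sources.
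Population $k$ has $n_k$ subjects, possibly spread over several sites, and
$N=\sum_{k=0}^Kn_k$. We order the sources so that $n_1\ge\dots\ge n_K$. The target
may be larger or smaller than any of them. Subjects are independent. In the
\emph{linear model}, subject $i$ of population $k$ has
\[
y_i=\bx_i\trans\bw^{(k)}+e_i,\qquad e_i\sim N(0,1)\ \text{independent of }
\bx_i\in\R^p .
\]
In the \emph{logistic model}, $y_i$ is binary with log odds $\bx_i\trans\bw^{(k)}$.
We wish to estimate $\bbeta=\bw^{(0)}$. The contrasts are
$\bdelta^{(k)}=\bw^{(k)}-\bbeta$, and for integers $1\le h\le s\le p$ the parameter
space is
\[
\Theta(s,h)=\Big\{(\bbeta,\bdelta^{(1)},\dots,\bdelta^{(K)}):\ \|\bbeta\|_0\le s,\
\max_{1\le k\le K}\|\bdelta^{(k)}\|_0\le h\Big\}.
\]

We write
\[
L=\lceil\log(pN)\rceil,\qquad d=\min(h,L)+1,\qquad
\mQ=\{1,2,4,8,\dots\}\cap[1,s].
\]
The constants $c,C,c_1,\dots$, and those implied by $\lesssim$ and $\asymp$, depend
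only on $\kappa$ in Condition \ref{c1}, unless stated otherwise. To measure errors
that are spread over $q$ coordinates we use the norm
$\|\bu\|_{[q]}=q^{-1/2}\max_{|S|\le q}\|\bu_S\|_1$. It satisfies
\begin{equation}\label{norms}
\|\bu\|_{[q]}\le\min\Big\{\sqrt q\|\bu\|_\infty,\frac{\|\bu\|_1}{\sqrt q}\Big\},
\qquad
\|\bu\|_2^2\le3\sum_{q\in\mQ}\|\bu\|_{[q]}^2\quad\text{if }\|\bu\|_0\le2s.
\end{equation}
For the second inequality, sort the entries by decreasing magnitude. An entry of
rank at least $q$ is at most $\|\bu\|_{[q]}/\sqrt q$ in absolute value. Apply this
to the ranks in $[q,2q)$ for each $q\in\mQ$, and to the ranks in $[q,4q)$ for the
largest $q$.

\subsection{The proposed algorithm}\label{sec-alg}
Averaging the sources estimates $\bbeta+\bar\bdelta$, where $\bar\bdelta$ is the
mean contrast. The sources also carry information about $\bar\bdelta$. If $h=1$,
then $\delta^{(k)}_j\delta^{(k)}_{j'}=0$ for $j\ne j'$, so the covariance of
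$w^{(k)}_j$ and $w^{(k)}_{j'}$ across sources equals
$-\bar\delta_j\bar\delta_{j'}$. A widely spread bias is thus determined up to sign,
and the target has only to choose between two candidates.

For general $h$, let $\bv_1,\dots,\bv_{h+1}$ have disjoint supports. Each contrast
misses one of these supports, so
\begin{equation}\label{identity}
\prod_{t=1}^{h+1}\langle\bv_t,\bw^{(k)}-\bbeta\rangle=0\qquad\text{for every }k.
\end{equation}
We use (\ref{identity}) as an estimating equation. Let
$\lambda_k=c_1\sqrt{dL/n_k}$ for $0\le k\le K$.

\medskip\noindent\underline{Step 1:} Compute unbiased summaries. In each population
$k$, set aside $d+1$ disjoint folds $F_{k,0},\dots,F_{k,d}$ of size
$\lfloor n_k/(2d+2)\rfloor$. Let $\hat\bw^{(k)}$ be a least squares fit among
$2s$-sparse vectors on the remaining subjects. With
$\bSig_i=\E[\bx_i\bx_i\trans]$, put
\[
\bZ_{k,t}=\hat\bw^{(k)}+\frac1{|F_{k,t}|}\sum_{i\in F_{k,t}}
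\bSig_i^{-1}\bx_i(y_i-\bx_i\trans\hat\bw^{(k)}),\qquad t=0,\dots,d.
\]
If the $\bSig_i$ are unknown but the folds are larger than $p$, let $\bZ_{k,t}$
instead be the ordinary least squares estimate on $F_{k,t}$.

\medskip\noindent\underline{Step 2:} Remove the detectable contrasts. For $k\ge1$,
obtain $\hat\bdelta^{(k)}$ from $\bZ_{k,0}-\bZ_{0,0}$ by setting to zero the entries
of magnitude at most $\lambda_k+\lambda_0$. Put
$\bY_{k,t}=\bZ_{k,t}-\hat\bdelta^{(k)}$ for $t=1,\dots,d$.

\medskip\noindent\underline{Step 3:} Form a list at each scale. For each $q\in\mQ$,
take the construction below, and the $k\le K$, with the smallest radius. Call its
list $\mathcal L_q$ and its radius $\rho_q$. The radii do not depend on the data.
\begin{itemize}
\item[(a)] \emph{Target only.} The list is $\{\bZ_{0,0}\}$ and the radius is
$\sqrt q\lambda_0$.
\item[(b)] \emph{Average of the $k$ largest sources.} The list is
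$\{k^{-1}\sum_{l=1}^k\bY_{l,1}\}$ and the radius is
$\lambda_k\sqrt{q/k}+2h(\lambda_k+\lambda_0)/\sqrt q$.
\item[(c)] \emph{Products over the $k$ largest sources.} This is available if
$h\le L$, so that $d=h+1$, and $q^{h+2}\le k$. Let $\mathcal V$ be the set of tuples
$(\bv_1,\dots,\bv_d)$ with disjoint supports, $\|\bv_t\|_2\le1$ and
$\sum_t\|\bv_t\|_0\le d^2q$. Define
\[
T(\bb)=\sup_{\mathcal V}\Big|\frac1k\sum_{l=1}^k\prod_{t=1}^d
\langle\bv_t,\bY_{l,t}-\bb\rangle\Big|,\qquad
\epsilon=c_2d\sqrt L(\lambda_k+\lambda_0)\Big(\frac qk\Big)^{\frac1{2d}},
\]
\[
\mathcal B=\{\bb\in\R^p:\ \|\bb-\bZ_{0,0}\|_\infty\le\lambda_0,\
T(\bb)\le\epsilon^d\}.
\]
The radius is $\rho=2d^4(d\lambda_0+\epsilon)$. The list is a maximal subset of
$\mathcal B$ whose pairwise distances in $\|\cdot\|_{[q]}$ exceed $\rho$.
\end{itemize}

\noindent\underline{Step 4:} Aggregate with target data. For each choice of one
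$\bb_q\in\mathcal L_q$ per scale, pick as a candidate one $s$-sparse $\bb$ with
$\|\bb-\bb_q\|_{[q]}\le\rho_q$ for all $q\in\mQ$, if such a vector exists. Let
$\hat\bbeta$ be the candidate closest to $\bZ_{0,1}$ in $\ell_2$-norm, or zero if
there is none.

\begin{remark}
The estimator is a function of Gram matrices and score vectors of the parts of the
sample, which are sums over sites. It can therefore be computed from summaries of
the type shared in Algorithm 1 of \citet{LCD}. All sets above are semialgebraic, so
the choices can be made measurably. We make no claim of computational efficiency.
\end{remark}

\section{Theoretical guarantees}
\begin{condition}\label{c1}
The $\bx_i$ are centered, with sub-Gaussian norm at most $\kappa$, and the
eigenvalues of every $\bSig_i$ are at least $1/\kappa$.
\end{condition}
\begin{condition}\label{c2}
$\min_{0\le k\le K}n_k\ge C_0sL$ for a sufficiently large constant $C_0$.
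\end{condition}
\begin{condition}[For the upper bound only]\label{c3}
Either the matrices $\bSig_i$ are known, or $\min_{0\le k\le K}n_k\ge C_0pL$.
\end{condition}
Condition \ref{c1} lets the covariate distribution vary across populations and
sites. In genetics, known covariances correspond to a reference panel for linkage
disequilibrium. There is no restriction on $K$ beyond the logarithm in Condition
\ref{c2}.

The minimax rate is
\begin{equation}\label{rate}
\mR=\frac h{n_0}+\max_{h\le q\le s}r_q,
\end{equation}
where $q$ ranges over integers and
\[
r_q=\min\bigg\{\frac q{n_0},\ \min_{1\le k\le K}\Big[\frac q{kn_k}
+\frac h{n_k}\min\Big\{\frac hq,\Big(\frac qk\Big)^{\frac1{h+1}}\Big\}\Big]\bigg\}.
\]
Here $r_q$ is the largest squared error that can remain undetected when it is spread
evenly over $q$ coordinates. The terms $q/n_0$, $h/q$ and $(q/k)^{1/(h+1)}$
correspond to constructions (a), (b) and (c). All proofs are in the appendices.

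\subsection{Minimax lower bound}
\begin{theorem}[Lower bound for any number of sources]\label{thm-lower}
Consider the linear or the logistic model, with any fixed covariate distributions.
Under Conditions \ref{c1} and \ref{c2},
\[
\inf_{\tilde\bbeta}\ \sup_{\Theta(s,h)}\
\P\Big(\|\tilde\bbeta-\bbeta\|_2^2\ge\frac{c\,\mR}{d^4L^6}\Big)\ge\frac14,
\]
where the infimum is over all estimators based on the full data.
\end{theorem}
The covariates may be independent random signs, and the proof uses only
coefficient vectors of bounded $\ell_2$-norm. The bound therefore applies under the
design and link conditions of \citet{LCD}. It rests on the following construction.

\begin{lemma}[Masking by $h$-sparse contrasts]\label{lem-mask}
Let $h,q,L$ be any positive integers, and let $\theta>0$ satisfy
$4L^2(h+2)q\theta\le1$. There is a distribution $Q$ on $\R^q$ with the following
property. For each $\bsig\in\{-1,1\}^q$ there is a random vector $\bdelta$, with
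$\|\bdelta\|_0\le h$ and $\|\bdelta\|_2\le1$, such that the mixture
$P_{\bsig}=\E[N(\theta\bsig+\bdelta,\bm I_q)]$ satisfies
\[
\mathrm{KL}(P_{\bsig}\,\|\,Q)\le30\big\{(128L^4q\theta^2)^{h+1}+4^{-L}\big\}.
\]
\end{lemma}
Without a contrast, the divergence from $N(\bm0,\bm I_q)$ would be $q\theta^2/2$.
The contrast raises this small quantity to the power $h+1$. It is a sum of jumps in
random coordinates, and the number of jumps is the number of fixed points of a
random permutation of $h$ objects. This number never exceeds $h$, yet its first $h$
moments are those of a Poisson variable.

\subsection{Convergence rate of the proposed estimator}
The main step is a deterministic fact.
\begin{lemma}[Short lists]\label{lem-list}
For any data, the list in Step 3(c) has at most $h+1$ elements.
\end{lemma}

\begin{theorem}[Matching upper bound]\label{thm-upper}
Consider the linear model under Conditions \ref{c1}--\ref{c3}. For suitable
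constants $c_1$ and $c_2$, the estimator of Section \ref{sec-alg} satisfies
\[
\sup_{\Theta(s,h)}\P\big(\|\hat\bbeta-\bbeta\|_2^2>Cd^{10}L^3\,\mR\big)\le e^{-L}.
\]
\end{theorem}
Since $d\le L+1$, the two theorems differ by a fixed power of $L$, uniformly in $h$,
$s$, $K$ and the sample sizes. For bounded $K$, we have $r_s\ge s/N$ and
$r_q\le\min(q/n_0,2q/n_1)$. Hence $\mR$ is then of order $s/N+h/n_0$, in agreement
with (\ref{old}).

\begin{corollary}[Sources of equal size]\label{cor}
If $n_1=\dots=n_K=n$, then
\[
\mR\asymp\frac sN+\frac h{n_0}+\min\Big\{\frac s{n_0},\ \frac h{\sqrt{nn_0}},\
\frac hn\Big(\frac sK\Big)^{\frac1{h+1}},\ \frac hnK^{-\frac1{h+2}}\Big\}.
\]
\end{corollary}
When $n\ge n_0$, the last term is at most $h/n_0$, so (\ref{old}) extends to every
$K$ up to logarithms. When $n\ll n_0$, it need not. For example, fix $h$, let
$m\to\infty$, and take
\[
s=m,\qquad n=m^2,\qquad n_0=m^3,\qquad p=m^{h+6},\qquad K\le m^{h+3}.
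\]
These values satisfy every sample size condition in Lemma 3.1 of \citet{LCD}. Table
\ref{tab} gives the rate. The fixed-$K$ formula is too small for
$m^{3/2}\ll K\ll m^{h+2}$, and it is correct on both sides of this range.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline\hline
Number of sources & Order of $n_0\mR$ & Order of $n_0(s/N+h/n_0)$\\
\hline
$K\le m$ & $m$ & $m$\\
$m\le K\le m^{3/2}$ & $m^2/K$ & $m^2/K$\\
$m^{3/2}\le K\le m^{h/2+1}$ & $\sqrt m$ & $1+m^2/K$\\
$m^{h/2+1}\le K\le m^{h+2}$ & $mK^{-1/(h+2)}$ & $1+m^2/K$\\
$m^{h+2}\le K$ & $1$ & $1$\\
\hline
\end{tabular}
\caption{The minimax rate and the fixed-$K$ formula in the example. The third row is
the plateau, which is a single point when $h=1$.}\label{tab}
\end{table}

\subsection{Contrasts that are sparse on average}
Let $\bar\Theta(s,h)$ be the subset of $\Theta(s,s)$ on which
$K^{-1}\sum_k\|\bdelta^{(k)}\|_0\le h$. The identity (\ref{identity}) fails on this
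larger space, and so does the decrease after the plateau.

\begin{theorem}[A persistent plateau]\label{thm-avg}
Consider the linear model under Conditions \ref{c1}--\ref{c3}, with
$n_1=\dots=n_K=n$. Up to a fixed power of $L$, and in the sense of Theorems
\ref{thm-lower} and \ref{thm-upper}, the minimax rate over $\bar\Theta(s,h)$ is
\[
\bar\mR=\frac sN+\frac h{n_0}+\min\Big\{\frac s{n_0},\frac h{\sqrt{nn_0}}\Big\}.
\]
\end{theorem}
Consequently, no analysis that uses only the total number of nonzero contrast
entries can give the rate of Theorem \ref{thm-upper}.

\section{Discussion}
The value of source data depends on how the subjects are divided among populations.
Populations at least as large as the target contribute as (\ref{old}) predicts.
Smaller ones can leave a bias that persists over a long range of $K$. If
$h\ge\log K$, Corollary \ref{cor} shows that sources of size
$n\lesssim h^2n_0/s^2$ improve the worst-case error of a target-only analysis by at
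most logarithmic factors. This holds even though each of them is large enough to fit
its own model.

Our results have several limits. The logarithmic factors are not sharp. The
estimator uses $s$ and $h$, and involves exhaustive searches. For the logistic model,
and for unknown covariances when $n_k<p$, we have proved only the lower bound, and
the minimax rate may be larger in those cases.

\appendix
\section{Proof of the lower bound}\label{app-lower}
Both bounds use the following standard consequence of Bernstein's inequality and a
net argument \citep[Sections 2.8 and 4.4--4.6]{Ver}. Let $\bX$ have $n$ independent
rows satisfying Condition \ref{c1}, and let $S$ be a set of columns with
$n\ge C|S|$. With probability at least $1-2e^{-cn}$,
\begin{equation}\label{eig}
cn\bm I\preceq\bX_S\trans\bX_S\preceq Cn\bm I .
\end{equation}
Condition \ref{c2} gives $N\ge C_0(K+1)$. In particular, $L$ exceeds any given
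constant when $C_0$ is large.

\subsection{Proof of Lemma \ref{lem-mask}}
\underline{The jump distribution.} Put $\tau=4L^2q\theta$, so that $(h+2)\tau\le1$.
Let $\mu$ be the arcsine distribution on $[-1,1]$, let $T_j$ be the Chebyshev
polynomials, and set $G=2\sum_{j=1}^LT_j'(0)T_j$. By orthogonality,
$\int fG\,d\mu=f'(0)$ for every polynomial $f$ of degree at most $L$. Since
$|T_j'(0)|\le j$, we have $|G|\le2L^2$ on $[-1,1]$. Hence
$\mu_1=\{1-G/(2L^2)\}\mu$ is a probability measure.

Let $U$ be zero with probability $1/2$, and otherwise $\tau$ times a draw from
$\mu_1$. Define $U_0$ in the same way from $\mu$. Then $U_0$ is symmetric, and
\begin{equation}\label{mom}
\E U^i-\E U_0^i=-q\theta\,\mathbb I(i=1)\quad(i\le L),\qquad
|\E U^i-\E U_0^i|\le\tau^i\quad(i>L).
\end{equation}

\noindent\underline{The contrast.} Let $\nu$ be the number of fixed points of a
uniform permutation of $h$ objects. Then $\nu\le h$ and $\E\binom\nu j=1/j!$ for
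$j\le h$, so
\begin{equation}\label{fix}
\E(1+x)^\nu=\sum_{j=0}^hx^j/j!.
\end{equation}
Let $\bdelta$ be the sum of $\nu$ independent copies of $U\sigma_J\bm e_J$, where $J$
is uniform on $\{1,\dots,q\}$ and independent of $U$, and $\bm e_J$ is the $J$-th
basis vector. Then $\|\bdelta\|_0\le h$ and $\|\bdelta\|_2\le h\tau\le1$.

Define $\bdelta_0$ likewise from $U_0$, and let $Q=\E[N(\bdelta_0,\bm I_q)]$. By
symmetry, $Q$ does not depend on $\bsig$. Jensen's inequality gives
$\P(\bdelta_0=\bm0)\ge\E2^{-\nu}\ge1/2$. The density of $Q$ is therefore at least
$\varphi/2$, where $\varphi$ is the standard normal density on $\R^q$.

\medskip\noindent\underline{Reduction to power series.} For
$f(\bz)=\sum_j\langle A_j,\bz^{\otimes j}\rangle$ with symmetric tensors $A_j$, put
\[
\|f\|_*^2=\sum_jj!\,\|A_j\|_F^2,\qquad [f](u)=\sum_j\|A_j\|_F\,u^j,
\]
where $\|\cdot\|_F$ is the Frobenius norm. If $f$ is the moment generating function
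of a compactly supported signed measure $\pi$, then
\[
\int\frac{(\pi*\varphi)^2}{\varphi}
=\iint e^{\langle\bw,\bw'\rangle}\,d\pi(\bw)\,d\pi(\bw')=\|f\|_*^2 .
\]
Let $f$ now be the moment generating function of $\theta\bsig+\bdelta$ minus that of
$\bdelta_0$. Then
$\mathrm{KL}(P_{\bsig}\|Q)\le\chi^2(P_{\bsig}\|Q)\le2\|f\|_*^2$.

We use two facts, in which $\preceq$ compares power series coefficient by
coefficient. First, $[f_1f_2]\preceq[f_1][f_2]$ for any $f_1,f_2$, because
symmetrization does not increase the Frobenius norm. Second, if
$[g]\preceq(bu)^me^u/m!$, then
\begin{equation}\label{fock}
\|g\|_*^2\le\frac{b^{2m}}{m!}\sum_{i\ge0}\binom{m+i}i\frac1{i!}\le e^2(2b^2)^m,
\end{equation}
since $\binom{m+i}i\le2^{m+i}$.

\medskip\noindent\underline{The cancellation.} Put $x=\theta\langle\bsig,\bz\rangle$
and
\[
\psi=\E e^{U\sigma_Jz_J}-1=\sum_{i\ge1}\frac{\E U^i}{i!}\cdot
\frac1q\sum_{j=1}^q(\sigma_jz_j)^i .
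\]
Define $\psi_0$ likewise from $U_0$. By (\ref{fix}),
$f=e^x\sum_{j\le h}\psi^j/j!-\sum_{j\le h}\psi_0^j/j!=f_1+f_2$, where
\[
f_1=\sum_{j=0}^h\ \sum_{i>h-j}\frac{x^i\psi^j}{i!\,j!},\qquad
f_2=\sum_{j=1}^h\frac{(x+\psi)^j-\psi_0^j}{j!}.
\]
The tensor of $q^{-1}\sum_j(\sigma_jz_j)^i$ has Frobenius norm $q^{-1/2}$. With
$\alpha=\tau/\sqrt q\le\tau$, it follows from (\ref{mom}) that
\[
[x]\preceq\alpha u,\qquad[\psi],[\psi_0]\preceq\alpha ue^{\tau u},\qquad
[x+\psi-\psi_0]\preceq\frac{(\tau u)^{L+1}}{(L+1)!}e^{\tau u}.
\]
Therefore
\begin{align*}
[f_1]&\preceq e^{h\tau u}\sum_{m>h}\frac{(2\alpha u)^m}{m!}
\preceq\frac{(2\alpha u)^{h+1}}{(h+1)!}e^{(h+2)\tau u},\\
[f_2]&\preceq[x+\psi-\psi_0]\sum_{j=1}^h\frac{(2\tau ue^{\tau u})^{j-1}}{(j-1)!}
\preceq\frac{(\tau u)^{L+1}}{(L+1)!}e^{(h+2)\tau u}.
\end{align*}
As $(h+2)\tau\le1$, (\ref{fock}) gives
$2\|f\|_*^2\le4e^2\{(8\alpha^2)^{h+1}+(2\tau^2)^{L+1}\}$. The lemma follows because
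$4e^2<30$, $8\alpha^2=128L^4q\theta^2$ and $2\tau^2\le2/9$. \qed

\subsection{Proof of Theorem \ref{thm-lower}}\label{app-thm-lower}
\underline{Reduction to Gaussian means.} All coefficient vectors below are supported
on $S=\{1,\dots,s\}$. Let $\bX_k$ be the design matrix of population $k$ restricted
to $S$.

A standard logistic variable has the law of $2Ve$, where $e\sim N(0,1)$ and $V$ is an
independent variable with the Kolmogorov distribution \citep{Stef}. For $0<v\le1$,
\[
\P(V\le v)=\frac{\sqrt{2\pi}}v\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8v^2)}\le Ce^{-1/v^2}.
\]
Thus, in both models, the responses of population $k$ are a function of a
$N(\bX_k\bw^{(k)},\bm\Gamma_k)$ vector. Here $\bm\Gamma_k=\bm I$ in the linear model
and $\bm\Gamma_k=\mathrm{diag}(4V_i^2)$ in the logistic model. With probability at
least $1-CNe^{-2L}$, all $\bm\Gamma_k^{-1}\preceq L\bm I$. Together with (\ref{eig}),
this shows that for $\Lambda=CL$ the event
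\[
\bX_k\trans\bm\Gamma_k^{-1}\bX_k\preceq\Lambda n_k\bm I\qquad(0\le k\le K)
\]
has probability at least $0.9$.

Condition on the $\bX_k$ and $\bm\Gamma_k$ in this event. Their law does not depend
on the parameters. Suppose that we observe independent vectors
\begin{equation}\label{seq}
\bm G_k\sim N\big(\sqrt{\Lambda n_k}\,\bw^{(k)},\bm I_s\big),\qquad0\le k\le K.
\end{equation}
Add to $\bX_k\bm G_k/\sqrt{\Lambda n_k}$ an independent centered Gaussian vector with
covariance $\bm\Gamma_k-\bX_k\bX_k\trans/(\Lambda n_k)\succeq0$. The result is
$N(\bX_k\bw^{(k)},\bm\Gamma_k)$, so the data can be simulated from (\ref{seq}). It
suffices to give a prior on $\Theta(s,h)$ under which every randomized estimator
based on (\ref{seq}) has the stated error with probability at least $0.35$.

\medskip\noindent\underline{From information to error.} Let $\bbeta$ equal $a\bsig$ on
$q'$ coordinates and vanish elsewhere, with $\bsig$ uniform on $\{-1,1\}^{q'}$.
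Suppose that the mutual information between $\bsig$ and $\bm G=(\bm G_k)_k$ satisfies
\begin{equation}\label{info}
I(\bsig;\bm G)\le q'/100 .
\end{equation}
The signs are independent, so $\sum_jI(\sigma_j;\bm G)\le q'/100$. By Pinsker's
inequality, any guess of $\sigma_j$ is wrong with probability at least
$1/2-\sqrt{I(\sigma_j;\bm G)/2}$. The expected fraction of wrong signs is thus at
least $1/2-\sqrt{1/200}>0.42$. This fraction is then at least $0.1$ with probability
at least $0.32/0.9>0.35$. In that event,
\begin{equation}\label{loss}
\|\tilde\bbeta-\bbeta\|_2^2\ge q'a^2/10 .
\end{equation}
To check (\ref{info}), we bound the mutual information by the largest divergence from
the law of $\bm G$ given $\bsig$ to a fixed product distribution.

\medskip\noindent\underline{The term $h/n_0$.} Take $q'=h$, $a^2=1/(50\Lambda n_0)$
and $\bdelta^{(k)}=-\bbeta$ for all $k$. The sources do not depend on $\bsig$, and the
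target contributes $h\Lambda n_0a^2/2=h/100$. Then (\ref{loss}) gives an error of at
least $ch/(Ln_0)$.

\medskip\noindent\underline{The term $r_q$.} Fix $h\le q\le s$. Put
\[
h_1=\min(h,L),\qquad B=\lfloor h/h_1\rfloor,\qquad q_1=\lfloor q/B\rfloor,\qquad
q'=Bq_1 .
\]
Then $q/2\le q'\le q$ and $q_1\le2qh_1/h$. Divide the $q'$ coordinates into $B$ blocks
of size $q_1$. For a small constant $c_3$, set
\[
\gamma=c_3h_1^{-4}L^{-5},\qquad a^2=\frac{\gamma r_q}{\Lambda q},\qquad
\theta_k^2=\Lambda n_ka^2=\frac{\gamma n_kr_q}q .
\]
Given $\bsig$, the contrasts are drawn independently across blocks and sources. We
bound the divergence in one block. Since $r_q\le q/n_0$, the target contributes
$q_1\theta_0^2/2\le\gamma q_1$. By the definition of $r_q$, each source $k$ satisfies
at least one of the following inequalities.

\emph{Case 1: $r_q\le2q/(kn_k)$.} Take $\bdelta^{(k)}=\bm0$. The divergence to
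$N(\bm0,\bm I)$ is $q_1\theta_k^2/2\le\gamma q_1/k$.

\emph{Case 2: $r_q\le2(h/n_k)\min\{h/q,(q/k)^{1/(h+1)}\}$.} Then
$(q_1\theta_k)^2\le8\gamma h_1^2$, so $4L^2(h_1+2)q_1\theta_k\le1$ for small $c_3$.
In each block, take the contrast of Lemma \ref{lem-mask} with parameters
$(h_1,q_1,\theta_k)$, divided by $\sqrt{\Lambda n_k}$. This gives
$\|\bdelta^{(k)}\|_0\le Bh_1\le h$. With $\eta=512c_3/L\le1/4$, we have
\[
128L^4q_1\theta_k^2\le\eta\min\{1,(q/k)^{1/(h+1)}\}.
\]
If $h_1=h$, then $q_1=q$, and the $(h_1+1)$-th power of this quantity is at most
$\eta q_1/k$. Otherwise $h_1=L$, and the power is at most $4^{-L}$. The divergence is
therefore at most $30\eta q_1/k+60\cdot4^{-L}$.

Now sum over $k$, using $\sum_{k\le K}1/k\le2L$ and $K4^{-L}\le K/N\le1/C_0$. The total
for one block is at most
\[
\gamma q_1+2L(\gamma+30\eta)q_1+60/C_0\le q_1/100
\]
when $c_3$ is small and $C_0$ is large. Hence (\ref{info}) holds, and (\ref{loss})
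gives an error of at least $\gamma r_q/(20\Lambda)\ge cr_q/(d^4L^6)$. The theorem
follows since $\mR\le2\max(h/n_0,\max_qr_q)$. \qed

\section{Proof of the upper bound}
\subsection{Proof of Lemma \ref{lem-list}}
Here $d=h+1$. Suppose that $\bb_0,\dots,\bb_d\in\mathcal B$ have pairwise distances
greater than $\rho$ in $\|\cdot\|_{[q]}$. We construct a monic polynomial of degree
$d$ that is small at $d+1$ well separated points.

\medskip\noindent\underline{One direction that separates all pairs.} There are at most
$d^2$ unordered pairs $e$ of these vectors. Let $\bm\Delta_e$ be the difference for the
pair $e$, with a sign to be chosen. Then $\|\bm\Delta_e\|_\infty\le2\lambda_0$. Let $S$
be the union over $e$ of the positions of the $q$ largest entries of $\bm\Delta_e$ in
magnitude. Then $|S|\le d^2q$ and $\|(\bm\Delta_e)_S\|_2>\rho$.

Let $\bu_e$ be the unit vector supported on $S$ in the direction of
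$(\bm\Delta_e)_S$. Following \citet{Bang}, choose the signs to maximize the norm of
$\bm g=\sum_e\bu_e$. The inequality $\|\bm g-2\bu_e\|_2\le\|\bm g\|_2$ gives
$\langle\bm g,\bu_e\rangle\ge1$. Thus $\bv=\bm g/d^2$ is supported on $S$, has
$\|\bv\|_2\le1$, and satisfies $\langle\bv,\bm\Delta_e\rangle>\rho/d^2$ for every $e$.

\medskip\noindent\underline{Disjoint directions that separate all pairs.} Assign the
coordinates independently and uniformly to $d^2$ cells. Let $\bv^{(i)}$ be the
restriction of $\bv$ to cell $i$. Then
$\E\langle\bv^{(i)},\bm\Delta_e\rangle>\rho/d^4=2d\lambda_0+2\epsilon$, and
\[
\sum_{i,e}\mathrm{Var}\langle\bv^{(i)},\bm\Delta_e\rangle
\le\sum_e\sum_jv_j^2\Delta_{e,j}^2\le4d^2\lambda_0^2 .
\]
For some assignment, all these inner products are therefore within $2d\lambda_0$ of
their means. For that assignment,
\begin{equation}\label{sep}
\langle\bv^{(i)},\bm\Delta_e\rangle>2\epsilon\qquad\text{for all $i$ and $e$}.
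\end{equation}

\noindent\underline{Making the directions agree.} The theorem of \citet{Tv} states that
any family of $(r-1)(d+1)+1$ points in $\R^d$ can be split into $r$ parts whose convex
hulls have a common point. Apply it with $r=d$ to the $d^2$ points
$(\langle\bv^{(i)},\bb_j-\bb_0\rangle)_{j=1}^d$. Let $(z_1,\dots,z_d)$ be the common
point, and put $z_0=0$. Let $\bv_t$ be the corresponding convex combination of the
$\bv^{(i)}$ in part $t$. Then $(\bv_1,\dots,\bv_d)\in\mathcal V$, and
\[
\langle\bv_t,\bb_j-\bb_0\rangle=z_j\qquad\text{for all $t$ and $j$}.
\]
Convex combinations preserve (\ref{sep}), so $|z_j-z_{j'}|>2\epsilon$ for $j\ne j'$.

\medskip\noindent\underline{Counting roots.} The polynomial
\[
f(z)=\frac1k\sum_{l=1}^k\prod_{t=1}^d\big(z-\langle\bv_t,\bY_{l,t}-\bb_0\rangle\big)
\]
is monic of degree $d$, and $|f(z_j)|\le T(\bb_j)\le\epsilon^d$. Each of the $d+1$
points $z_j$ is therefore within $\epsilon$ of one of the $d$ complex roots of $f$. Two
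of the points are then within $2\epsilon$ of each other, a contradiction. \qed

\subsection{Concentration of the summaries}
We choose $c_1$ large, and then $C_0$ large. Since $d\le2s$, we may assume that all
$\lambda_k\le1$ and that $|F_{k,t}|\ge n_k/(6d)$. Put
$\bxi_{k,t}=\bZ_{k,t}-\bw^{(k)}$.

\begin{lemma}\label{lem-sum}
Assume Conditions \ref{c1}--\ref{c3} and $\max_k\|\bw^{(k)}\|_0\le2s$. There are a
$\sigma$-field $\mF$ and an event in $\mF$, of probability at least $1-e^{-3L}$, on
which the following holds conditionally on $\mF$. The $\bxi_{k,t}$ are independent and
centered, and for $\|\bv\|_2\le1$ and $|u|\le cn_k/d$,
\[
\E\exp(u\langle\bv,\bxi_{k,t}\rangle)\le\exp(Cu^2d/n_k).
\]
\end{lemma}
\begin{proof}
Suppose first that the $\bSig_i$ are known. Let $\mF$ be generated by the subjects
outside the folds. Let $\bX$ and $\bm e$ be their design and noise in population $k$,
which have at least $n_k/2$ rows. The definition of $\hat\bw^{(k)}$ gives
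$\|\bX(\hat\bw^{(k)}-\bw^{(k)})\|_2\le2\|\bm e\|_2$. Apply (\ref{eig}) to every set of
at most $4s$ columns, and a chi-squared tail bound to $\bm e$. By Condition \ref{c2},
$\max_k\|\hat\bw^{(k)}-\bw^{(k)}\|_2\le C$ with probability at least $1-e^{-3L}$. On
this event, for $i\in F_{k,t}$, the variable
\[
\langle\bv,\bSig_i^{-1}\bx_i\rangle\{\bx_i\trans(\bw^{(k)}-\hat\bw^{(k)})+e_i\}
\]
has conditional mean $\langle\bv,\bw^{(k)}-\hat\bw^{(k)}\rangle$. As a product of two
sub-Gaussian variables, it has bounded sub-exponential norm. Averaging over the fold
gives the claim.

If instead all $n_k\ge C_0pL$, let $\mF$ be generated by all the covariates. Each fold
has at least $C_0\max(p,L)/12$ subjects, so (\ref{eig}) holds for all $p$ columns in all
folds with the stated probability. Then $\bxi_{k,t}$ is conditionally a centered
Gaussian vector with covariance at most $(Cd/n_k)\bm I$.
\end{proof}

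From now on we condition on $\mF$ and work on this event. Chernoff's bound gives
\begin{equation}\label{tail}
\P(|\langle\bv,\bxi_{k,t}\rangle|>x)\le2\exp\{-c(n_k/d)\min(x,x^2)\}.
\end{equation}
Since $n_l\ge n_k$ for $1\le l\le k$, the same bound holds for
$k^{-1}\sum_{l=1}^k\bxi_{l,1}$ with $kn_k$ in place of $n_k$. For large $c_1$, we obtain
$\E\langle\bv,\bxi_{k,t}\rangle^2\le\lambda_k^2$, and each of the inequalities
\begin{equation}\label{sup}
\|\bxi_{k,t}\|_\infty\le\lambda_k,\qquad
\Big\|\frac1k\sum_{l=1}^k\bxi_{l,1}\Big\|_\infty\le\frac{\lambda_k}{\sqrt k}
\end{equation}
fails with probability at most $e^{-4L}$. There are at most $2N$ of these inequalities.

Put $\tilde\bdelta^{(k)}=\bdelta^{(k)}-\hat\bdelta^{(k)}$, so that
$\bY_{k,t}=\bbeta+\tilde\bdelta^{(k)}+\bxi_{k,t}$. If
$\|\bxi_{k,0}\|_\infty\le\lambda_k$ for all $k\ge0$, then Step 2 selects no coordinate
outside the support of $\bdelta^{(k)}$, and
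\begin{equation}\label{resid}
\mathrm{supp}(\tilde\bdelta^{(k)})\subseteq\mathrm{supp}(\bdelta^{(k)}),\qquad
\|\tilde\bdelta^{(k)}\|_\infty\le2(\lambda_k+\lambda_0)\qquad(1\le k\le K).
\end{equation}

\begin{lemma}\label{lem-T}
Let $h\le L$ and $q^{h+2}\le k$. Condition also on the folds with $t=0$, and suppose that
(\ref{resid}) holds. If $c_2$ is large, then $T(\bbeta)\le\epsilon^d$ with probability at
least $1-2e^{-3L}$.
\end{lemma}
\begin{proof}
Put $\lambda=\lambda_k+\lambda_0$ and $A=(3d\lambda)^d$. For a fixed tuple in
$\mathcal V$, let
\[
W_l=\prod_{t=1}^d\langle\bv_t,\tilde\bdelta^{(l)}+\bxi_{l,t}\rangle,\qquad1\le l\le k.
\]
The factors are independent, and $\tilde\bdelta^{(l)}$ misses one of the $d=h+1$
supports. Hence $\E W_l=0$ and $\E W_l^2\le(4h\lambda^2+\lambda^2)^d\le A^2$.

Let $E_l$ be the event that $\|\bxi_{l,t}\|_\infty\le\lambda_l$ for $1\le t\le d$. It does
not depend on the tuple, and $\sum_l\P(E_l^c)\le kde^{-4L}\le e^{-3L}$. Since
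$\|\bv_t\|_1\le d\sqrt q$, we have $|W_l|\le Aq^{d/2}$ on $E_l$. By the Cauchy--Schwarz
inequality, $|\E W_l\mathbb I(E_l)|\le A\,\P(E_l^c)^{1/2}\le A/\sqrt k$. Bernstein's
inequality now shows that, with probability at least $1-2e^{-x}$,
\begin{equation}\label{bern}
\Big|\frac1k\sum_{l=1}^kW_l\mathbb I(E_l)\Big|
\le A\Big(\frac1{\sqrt k}+\sqrt{\frac{2x}k}+\frac{2q^{d/2}x}k\Big).
\end{equation}

There are at most $(pd+1)^{d^2q}$ choices of the $d$ supports. For each, take
$1/2$-nets of the $d$ unit spheres, which give at most $5^{d^2q}$ tuples. The supremum
of a $d$-linear form is at most $2^d$ times its maximum over these tuples. With
$x=Cd^2qL$, the bound (\ref{bern}) holds for all of them with probability at least
$1-e^{-3L}$. The assumption $q^{d+1}\le k$ gives $q^{d/2}\cdot q/k\le\sqrt{q/k}$. If all
$E_l$ also hold, then
\[
T(\bbeta)\le C2^dAd^2L\sqrt{q/k}\le(c_2d\sqrt L\,\lambda)^d\sqrt{q/k}=\epsilon^d,
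\]
where the second inequality uses $d\ge2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-upper}}
\underline{Each list contains a good vector.} Suppose that all the inequalities
(\ref{sup}) hold, and that the conclusion of Lemma \ref{lem-T} holds at each scale that
uses (c). Then each $\mathcal L_q$ contains a vector within $\rho_q$ of $\bbeta$ in
$\|\cdot\|_{[q]}$. For (a), this follows from (\ref{norms}). For (b), it follows from
(\ref{norms}), (\ref{sup}) and
\begin{equation}\label{l1}
\Big\|\frac1k\sum_{l=1}^k\tilde\bdelta^{(l)}\Big\|_1\le2h(\lambda_k+\lambda_0).
\end{equation}
For (c), it holds because $\bbeta\in\mathcal B$ and the list is maximal.

For this choice of vectors, $\bbeta$ satisfies the constraints in Step 4. A candidate
$\bb^*$ is therefore picked, and $\|\bb^*-\bbeta\|_{[q]}\le2\rho_q$ for all $q\in\mQ$. By
(\ref{norms}),
\begin{equation}\label{best}
\|\bb^*-\bbeta\|_2^2\le12\sum_{q\in\mQ}\rho_q^2 .
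\end{equation}

\noindent\underline{The radii.} Construction (a) gives $\rho_q^2\lesssim dLq/n_0$, which
is at most $dL\mR$ if $q<h$. Let $q\ge h$ and fix $k$. Construction (b) gives
\[
\rho_q^2\lesssim dL\Big(\frac h{n_0}+\frac q{kn_k}+\frac h{n_k}\cdot\frac hq\Big).
\]
If (c) is available, then $q\le k$ and $d\le2h$, and it gives
\[
\rho_q^2\lesssim d^{10}L^2\Big\{\frac h{n_0}
+\frac h{n_k}\Big(\frac qk\Big)^{\frac1{h+1}}\Big\}.
\]
Suppose that (c) is not available. If $h>L$, then
$(q/k)^{1/(h+1)}\ge N^{-1/L}\ge1/e$. Otherwise $h<d$ and $q^{h+2}>k$, so
$(q/k)^{1/(h+1)}>1/q$. In both cases $h/q\le2d(q/k)^{1/(h+1)}$, and (b) loses only a
factor $2d$. Minimizing over the constructions and over $k$, we get
$\rho_q^2\lesssim d^{10}L^2(h/n_0+r_q)$. Since $|\mQ|\le2L$, (\ref{best}) gives
$\|\bb^*-\bbeta\|_2^2\lesssim d^{10}L^3\mR$.

\medskip\noindent\underline{Aggregation.} By Lemma \ref{lem-list}, there are at most
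$d^{|\mQ|}\le e^{2dL}$ candidates. Given $\mF$, they are independent of $\bxi_{0,1}$.
Apply (\ref{tail}) with $x=d\lambda_0$, for which $\min(x,x^2)\ge d\lambda_0^2$. For
large $c_1$, with probability at least $1-e^{-3L}$, all pairs of candidates satisfy
\[
|\langle\bb-\bb',\bxi_{0,1}\rangle|\le d\lambda_0\|\bb-\bb'\|_2 .
\]
The inequality $\|\hat\bbeta-\bZ_{0,1}\|_2\le\|\bb^*-\bZ_{0,1}\|_2$ is equivalent to
$\|\hat\bbeta-\bb^*\|_2^2\le2\langle\hat\bbeta-\bb^*,\bZ_{0,1}-\bb^*\rangle$. It follows
that
\[
\|\hat\bbeta-\bbeta\|_2\le3\|\bb^*-\bbeta\|_2+2d\lambda_0 ,
\]
and $d^2\lambda_0^2\lesssim d^3L\mR$. The total probability of the excluded events is at
most $(4+4L)e^{-3L}\le e^{-L}$. \qed

\section{Proofs of the remaining results}
\subsection{Proof of Corollary \ref{cor}}
The minimum over $k$ in $r_q$ is attained at $k=K$. For positive numbers,
$\min(x,y+z)\asymp\min(x,y)+\min(x,z)$. Hence $r_q\asymp q/N+\phi(q)$, where
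$\phi=\min(f_1,f_2,g)$ and
\[
f_1(q)=\frac q{n_0},\qquad f_2(q)=\frac hn\Big(\frac qK\Big)^{\frac1{h+1}},\qquad
g(q)=\frac{h^2}{nq}.
\]
The functions $f_1,f_2$ increase and $g$ decreases. Let $f_i$ and $g$ cross at
$q_i>0$. The values at the crossings are $v_1=h/\sqrt{nn_0}$ and
$v_2=(h/n)(h/K)^{1/(h+2)}$. For real $q\in(0,s]$ we have
$\phi(q)\le\min\{f_1(s),f_2(s),v_1,v_2\}$, with equality at
$q=\min\{s,\max(q_1,q_2)\}$.

If this maximizer is below $h$, the maximum is at most $h/n_0$ and is absorbed by the
first term of (\ref{rate}). Otherwise, rounding it up to an integer changes $\phi$ by at
most a factor of two. Finally, $1\le h^{1/(h+2)}\le2$. \qed

\subsection{Proof of Theorem \ref{thm-avg}}
For the upper bound, allow only construction (a) and construction (b) with $k=K$. Lemma
\ref{lem-sum} and (\ref{resid}) remain valid on $\bar\Theta(s,h)$, and so does (\ref{l1})
for $k=K$. There is a single candidate, and
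\[
\rho_q^2\lesssim dL\Big[\frac h{n_0}+\min\Big\{\frac q{n_0},
\frac q{Kn}+\frac{h^2}{nq}\Big\}\Big]\lesssim dL\bar\mR .
\]
By (\ref{best}), its squared error is at most $CdL^2\bar\mR$.

For the lower bound, Theorem \ref{thm-lower} gives the first two terms of $\bar\mR$,
because $\Theta(s,h)\subseteq\bar\Theta(s,h)$. These terms dominate the third, up to a
constant, if $n\ge n_0$ or $K\le100$. In the remaining case put
\[
q=\min\big\{s,\lceil h\sqrt{n_0/n}\,\rceil\big\},\qquad
r=\min\Big\{\frac q{n_0},\frac{h^2}{nq}\Big\}
\ge\frac12\min\Big\{\frac s{n_0},\frac h{\sqrt{nn_0}}\Big\}.
\]
Use the block construction of Appendix \ref{app-thm-lower} with $r$ in place of $r_q$,
and with $B=h$, $q_1=\lfloor q/h\rfloor$, $h_1=L$ and $\gamma=c_3L^{-6}$. Every source
has $q_1\theta_k\le\sqrt\gamma$. Lemma \ref{lem-mask} therefore applies and gives a
divergence of at most $60\cdot4^{-L}$ per block. The target contributes at most
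$\gamma q_1$ per block. Thus (\ref{info}) holds, and under this prior the error is at
least $cr/L^7$ with probability at least $0.9\times0.35$.

The contrasts are supported on at most $s$ coordinates. By (\ref{fix}), the number of
nonzero jumps in one block has mean $1/2$ and variance $1/2$. By Chebyshev's inequality,
the total over the $Kh$ blocks exceeds $Kh$ with probability at most
$2/(Kh)\le0.02$. The prior thus puts mass at most $0.02$ outside $\bar\Theta(s,h)$, and
the claim follows since $0.9\times0.35-0.02>1/4$. \qed

\end{document}
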